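# On the Identifiability of Mallows Mixtures with an Unknown Common Parameter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many components a mixture of Mallows models on $n$ items can have before its distribution fails to determine it, when all components share one unknown positive parameter. Chierichetti, Dasgupta, Kumar, and Lattanzi gave two indistinguishable mixtures of this kind, with $n!/2$ and $n!$ centers. Liu and Moitra proved identifiability up to $\sqrt{n/10}$ centers.

We show that the threshold is $2^{\Theta(n\log n)}$. For an absolute constant $c>0$ and all large $n$, no two different mixtures of this kind with at most $n^{cn}$ centers each have the same distribution, however close their parameters are. If the two parameters differ by at least a fixed constant, then $n!/2^{O(n)}$ centers are needed. The assumption of a common parameter is essential: with two parameter values in each mixture, we construct indistinguishable mixtures with $2^{O(n)}$ distinct centers.

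## 1. INTRODUCTION

A population that ranks a set of items often consists of groups with different tastes. The standard model for such data is a mixture of *Mallows models* [9]. Each group has a center, which is a permutation, and a parameter $\beta>0$. The probability of a ranking decays at rate $\beta$ with its Kendall distance from the center. Any guarantee for learning the centers presupposes *identifiability*, that is, that different mixtures produce different distributions.

Chierichetti, Dasgupta, Kumar, and Lattanzi [5] proved that any number of centers can be learned if the groups share a known parameter. They also showed that knowledge of the parameter cannot simply be dropped [5, Lemma 3]. The uniform mixture centered at the even permutations coincides with a mixture that has a larger parameter and is centered at all permutations.

This example uses every available center. If it could be shrunk to polynomially many centers, ignorance of the parameter would be an obstacle for mixtures of realistic size. In this paper we determine, up to the constant in the exponent, how far it can be shrunk.

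### 1.1 Our contributions

Let $k^*(n)$ be the least $k$ for which two different mixtures on $n$ items, each with a common parameter and at most $k$ centers, have the same distribution. Our main result (Theorem 12 and Corollary 13) is that, for an absolute constant $c>0$ and all large $n$,
$$n^{cn}<k^*(n)\le n!.$$
The upper bound is the example of [5]. The lower bound assumes no separation of the centers or of the two parameters, and no lower bound on the weights. It is information-theoretic, and our constant $c$ is small.

We begin with two simpler results. If each mixture may use two parameter values, then $2\cdot 8^{n-1}$ distinct centers suffice to make the set of centers ambiguous (Theorem 2). Thus knowing merely that the parameters are equal raises the threshold from at most exponential to a power of $n!$. Next, if the two common parameters differ by $\Delta$, one of the mixtures needs at least $n!\,(1-e^{-\Delta})^{n-1}$ centers (Theorem 3).

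The difficulty lies in parameters that are extremely close, and we handle it in two steps. We first show that, for one of the two orders of the parameters and a suitable $m$, a single Mallows model on $m$ items needs $m^{m/4}$ terms when written as a signed combination of models with the other parameter. The number of terms depends only on which polynomials vanish at the parameters. We can therefore move to another point, or another absolute value, at which the parameters are not too close.

We then reduce many centers to one. Either some ordering of a set of items is rare among the centers, and selecting it discards most of them, or the centers are rigid enough that a linear test forces them to agree on many blocks of $m$ items. In both cases we gain $\Omega(\log n)$ bits for each item used.

### 1.2 Related work

Identifiability for a known common parameter amounts to the invertibility of the matrix $(q^{\mathbb K(\pi,\sigma)})$. Its determinant was computed by Zagier [13], and [5] proves invertibility by an embedding argument. Bożejko and Speicher [4] introduced a recursive approach to this matrix. Meljanac and Svrtan [11] developed it into formulas for the inverse, with terms counted by Schröder numbers. Lemma 1 below is a version of their recursion and is not new.

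For unknown and possibly unequal parameters, Awasthi et al. [1] learn two components. Liu and Moitra [8] prove identifiability of $k$ components when $n\ge 10k^2$, and give a polynomial-time algorithm for constant $k$. The resulting bound $k^*(n)=\Omega(\sqrt n)$ is the best published one that we know. We borrow from [8] the use of products of tests on consecutive blocks.

Mao and Wu [10] obtain logarithmic sample complexity for constant $k$ and a known common parameter. They also show that groups of $\lfloor\log_2k\rfloor+1$ pairwise comparisons identify a noiseless mixture. De, O'Donnell, and Servedio [7] study the Cayley distance, for which identifiability can fail even with a known parameter.

Repeatedly selecting a rare pattern is a familiar way to construct teaching sets; see Moran et al. [12]. Families of permutations that omit some ordering of every $t$-set were studied by Cibulka and Kynčl [6]. They bound the size of such a family, whereas Section 4.2 needs its structure.

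## 2. PRELIMINARIES

A *word on* a set $B$ is an ordering of $B$, and $S_n$ is the set of words on $[n]$. We use the name of a word also for its set of items. We write $\sigma|_B$ for the order that $\sigma$ induces on $B$, and say that $\sigma$ *contains* $\sigma|_B$. The Kendall distance $\mathbb K(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently, and $\mathbb K(\pi)=\mathbb K(\pi,\mathrm{id})$.

The Mallows model with center $\sigma\in S_n$ and parameter $\beta\in(0,\infty)$ gives $\pi$ probability $e^{-\beta\mathbb K(\pi,\sigma)}/Z_\beta$, where
$$Z_\beta=\prod_{i=2}^n\left(1+e^{-\beta}+\dots+e^{-(i-1)\beta}\right).$$
As in [5], a *mixture* has distinct centers, and we take its weights to be positive. It is a *$\beta$-mixture* if all its parameters equal $\beta$. Throughout, "large" means larger than an absolute constant.

A *test* on $B$ is a formal linear combination $\varphi=\sum_\rho c_\rho\rho$ of words on $B$. For a word $\sigma$ on a superset of $B$, its *value* is
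$$\varphi[\sigma,q]=\sum_\rho c_\rho\,q^{\mathbb K(\rho,\sigma|_B)}.$$
Tests on disjoint sets $B$ and $B'$ are multiplied by concatenating words. Let $\mathrm{cr}_\sigma(B,B')$ count the pairs $(x,y)\in B\times B'$ in which $y$ precedes $x$ in $\sigma$. Then
$$(\varphi\psi)[\sigma,q]=q^{\mathrm{cr}_\sigma(B,B')}\,\varphi[\sigma,q]\,\psi[\sigma,q].\tag{1}$$

**LEMMA 1** (cf. [4, 11]). *For every word $w$ of length $m\ge1$ there is a test $\varphi^q_w$ on its items such that $\varphi_w^q[\sigma,q]=\mathbb 1[\sigma\text{ contains }w]$. As a rational function of $q$, it is a sum of at most $8^{m-1}$ terms*
$$\pm\frac{q^{r}\rho}{\prod_{i=1}^{m-1}\left(1-q^{j_i(j_i-1)}\right)},\qquad 2\le j_i\le m,\quad \mathbb K(w,\rho)\le r\le m^3.$$

PROOF. For $m=1$ take $w$ itself. For $w=w_1\cdots w_m$ with reversal $\bar w$, define inductively
$$\psi_w=\sum_{i=1}^{m-1}(-1)^{i-1}q^{\binom i2}\,\varphi^q_{w_i\cdots w_1}\,\varphi^q_{w_{i+1}\cdots w_m}.$$
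Let $\sigma$ be a word on the same items. For $0\le i\le m$, let $I_i$ indicate that $\sigma$ contains both $w_i\cdots w_1$ and $w_{i+1}\cdots w_m$. By (1), the $i$th summand has value $(-1)^{i-1}I_i\,q^{\mathbb K(w,\sigma)}$.

If some $I_i$ equals $1$, then the ranks of $w_1,\dots,w_m$ in $\sigma$ decrease to a minimum at some $w_p$ and then increase. In that case $I_i=1$ exactly for $i\in\{p-1,p\}$. So $\sum_{i=0}^m(-1)^iI_i=0$ always, and
$$\psi_w[\sigma,q]=\mathbb 1[\sigma=w]+\theta\,\mathbb 1[\sigma=\bar w],\qquad\theta=(-1)^mq^{\binom m2}.$$
We can therefore take $\varphi_w^q=(\psi_w-\theta\psi_{\bar w})/(1-\theta^2)$.

The number of terms satisfies $\tau_m=2\sum_i\tau_i\tau_{m-i}$. It is $2^{m-1}$ times the $(m-1)$st Catalan number, and so is at most $8^{m-1}$. The exponents satisfy $r\le m^2+i^3+(m-i)^3\le m^3$. The bound $r\ge\mathbb K(w,\rho)$ is immediate for the terms of $\theta\psi_{\bar w}$. For the terms of $\psi_w$, the exponent $\binom i2$ covers the first block and induction covers the second. □

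Suppose that $q$ lies in a field of characteristic zero and is not a root of unity. By the lemma, the symmetric matrix $(q^{\mathbb K(\pi,\sigma)})$ is invertible, and the rows of its inverse are the coefficient vectors of the $\varphi^q_w$. Also, every function of $\sigma|_B$ equals $\varphi[\sigma,q]$ for some test $\varphi$ on $B$.

## 3. UNEQUAL OR WELL-SEPARATED PARAMETERS

### 3.1 Non-learnability

We first show that no superexponential bound is possible once a mixture may use two parameter values.

**THEOREM 2.** *Let $n\ge2$ and $\beta>0$, and let $\beta'\ne\beta$ be sufficiently close to $\beta$, depending on $n$ and $\beta$. There are two mixtures, each with at most $2\cdot8^{n-1}$ distinct centers and with all parameters in $\{\beta,\beta'\}$, that have the same distribution and different sets of centers.*

PROOF. Put $a=e^{-\beta}$ and $b=e^{-\beta'}$. For $q\in[0,1)$ the matrix $(q^{\mathbb K(\pi,\sigma)})$ is symmetric and nonsingular, and it is the identity at $q=0$. By continuity its inverse $W_q$ is positive definite. Fix $\pi,\pi'$ at distance one and let
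$$\gamma_q(\rho)=W_a(\pi',\pi)\,W_q(\pi,\rho)-W_a(\pi,\pi)\,W_q(\pi',\rho).$$
The function $\tau\mapsto\sum_\rho\gamma_q(\rho)q^{\mathbb K(\rho,\tau)}$ does not depend on $q$. By Lemma 1, all the $\gamma_q$ are supported on one set of at most $2\cdot8^{n-1}$ permutations.

We have $\gamma_a(\pi)=0$. Near $q=0$ we have $\gamma_q(\pi)=W_a(\pi',\pi)+W_a(\pi,\pi)q+O(q^2)$, so $\gamma_q(\pi)$ is a nonzero rational function. Hence, for $b\neq a$ close to $a$, we have $\gamma_b(\pi)\ne0$ and $\gamma_a(\rho)\gamma_b(\rho)\ge0$ for all $\rho$. Separating positive and negative parts gives
$$\sum_\rho\left(\gamma_a^+(\rho)a^{\mathbb K(\rho,\tau)}+\gamma_b^-(\rho)b^{\mathbb K(\rho,\tau)}\right)=\sum_\rho\left(\gamma_b^+(\rho)b^{\mathbb K(\rho,\tau)}+\gamma_a^-(\rho)a^{\mathbb K(\rho,\tau)}\right).$$
Each center appears at most once on each side, and $\pi$ appears on exactly one side. Dividing by the common total mass yields the two mixtures. □

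### 3.2 Well-separated parameters

When the two common parameters are far apart, comparing rates of decay suffices.

**THEOREM 3.** *Let $\Delta=\beta'-\beta>0$. If a $\beta'$-mixture with $k'$ centers has the same distribution as some $\beta$-mixture, then $k'\ge n!/Z_\Delta\ge n!\,(1-e^{-\Delta})^{n-1}$.*

PROOF. Write the distribution as $P(\pi)=\sum_{\sigma\in V}v_\sigma e^{-\beta'\mathbb K(\pi,\sigma)}$, with $|V|=k'$ and $v_\sigma>0$. Since $P$ is also a $\beta$-mixture, the triangle inequality gives $v_\sigma\le P(\sigma)\le e^{\beta\mathbb K(\pi,\sigma)}P(\pi)$. Substituting and dividing by $P(\pi)$, we get $1\le\sum_{\sigma\in V}e^{-\Delta\mathbb K(\pi,\sigma)}$. Now sum over $\pi$. □

As $\Delta\to0$, the bound $n!/Z_\Delta$ tends to $1$. The next section removes all dependence on $\Delta$.

## 4. ARBITRARY COMMON PARAMETERS

### 4.1 One center

Let $x,y$ lie in a field of characteristic zero, with $y$ not a root of unity. By Lemma 1 there is a unique expansion
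$$x^{\mathbb K(\pi)}=\sum_{w\in S_m}T_w(x,y)\,y^{\mathbb K(\pi,w)}\qquad(\pi\in S_m),\tag{2}$$
and $T_w(x,y)=\varphi_w^y[\mathrm{id},x]$. Let $\nu_m(x,y)$ be the number of nonzero coefficients. Reversing one of two words changes their distance from $d$ to $\binom m2-d$. Hence, for $x,y\neq0$, the number $\nu_m(x,y)$ is unchanged when $x$ is replaced by $1/x$ or $y$ by $1/y$.

We first bound $\nu_m$ under a weak separation assumption.

**LEMMA 4.** *Let $m$ be large and $1\le H\le m^{1/8}$. Suppose that, for some absolute value on the field,*
$$0<|y|\le|x|\le1,\qquad|y|\le e^{-1/H},\qquad|1-y/x|\ge e^{-H}.$$
*Then $\nu_m(x,y)\ge m^{m/4}$.*

PROOF. In Lemma 1 with $q=y$, each denominator factor has absolute value at least $1-e^{-2/H}\ge1/(2H)$. Also $|y^rx^{\mathbb K(\rho)}|\le|x|^{\mathbb K(w,\rho)+\mathbb K(\rho)}\le|x|^{\mathbb K(w)}$. Thus $|T_w|\le(16H)^m|x|^{\mathbb K(w)}$.

Let $\ell=\lfloor\sqrt m\rfloor$. Call the items $i\in[\ell]$ *low*, the items $i'=m-\ell+i$ *high*, and the others *middle*. For a map $f$ from the middle items to $\{0,\dots,\ell\}$, let $M_i$ be the increasing word on $f^{-1}(i)$, and let
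$$\pi=M_0\,1'\,1\,M_1\,2'\,2\,M_2\cdots\ell'\,\ell\,M_\ell.$$
Form a test $\chi$ by replacing each factor $i'i$ with $i'i-y\cdot ii'$. Then $\chi[\mathrm{id},x]=x^{\mathbb K(\pi)}(1-y/x)^\ell$. The value $\chi[w,y]$ is $y^{\mathbb K(\pi,w)}(1-y^2)^\ell$ if every $i'$ precedes $i$ in $w$, and is zero otherwise. Applying $\chi$ to (2), we find a word $w$ with $T_w\ne0$, with every $i'$ before $i$, and with
$$|x|^{\mathbb K(\pi)}e^{-H\ell}\le m!\,2^\ell(16H)^m\,|x|^{\mathbb K(w)}|y|^{\mathbb K(\pi,w)}.\tag{3}$$

Let $E$ count the pairs that are inverted in $w$ but not in $\pi$, and let $d=\mathbb K(\pi,w)$. Then $d\ge E$ and $\mathbb K(w)-\mathbb K(\pi)=2E-d$. Moreover,
$$|x|^{2E-d}|y|^d=|xy|^E\,|y/x|^{d-E}\le e^{-E/H}.$$
So (3) gives $E\le2Hm\ln m$.

Next we show that $w$ nearly determines $f$. Suppose that $\pi$ and $w$ disagree on the order of a middle item $z$ and a high item $i'$. If $z$ precedes $i'$ in $\pi$, then $E$ counts the pair $\{z,i'\}$. Otherwise $z$ follows $i$ in $\pi$ and precedes $i$ in $w$, and $E$ counts $\{z,i\}$. Hence $\sum_z|f(z)-f_w(z)|\le E$, where $f_w(z)$ is the number of high items before $z$ in $w$.

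A given $w$ thus arises from at most $2^m\binom{\lfloor2Hm\ln m\rfloor+m}{m}\le(20H\ln m)^m$ maps $f$. There are $(\ell+1)^{m-2\ell}\ge m^{m/2-\sqrt m}$ maps in all, and the ratio exceeds $m^{m/4}$. □

To remove the assumption we use standard facts about algebraic numbers. The *size* of a nonzero integer polynomial is the larger of its total degree and the natural logarithm of the sum of the absolute values of its coefficients. An algebraic number has *size at most $H$* if it is a root of a nonzero univariate integer polynomial of size at most $H$. Taking reciprocals preserves size. A *place* is an absolute value on $\overline{\mathbb Q}$ that extends either the usual one or a $p$-adic one with $|p|=1/p$.

**FACT 5.** *Let $H$ be large.*

*(a) In $\mathbb Z[x,y]$, a factor of a polynomial of size at most $H$ has size $O(H)$. A nonzero resultant of two polynomials of size at most $H$ has size $O(H^2)$.*

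*(b) If $x\neq y$ are nonzero and have size at most $H$, then $|1-y/x|\ge e^{-H^4}$ at every place.*

*(c) If $x\ne0$ has size at most $H$ and is not a root of unity, then $|x|\le e^{-1/H^4}$ at some place.*

Part (a) follows from Gelfond's lemma [3, Chapter 1] and the Sylvester determinant. In (b), the number $1-y/x$ has degree $d\le H^2$ and logarithmic Weil height $h\le 2H+\ln2$, and Liouville's inequality [3, Chapter 1] bounds it below by $e^{-dh}$.

For (c), if $1/x$ is not an algebraic integer, then $|1/x|\ge p^{1/H}$ at some $p$-adic place. Otherwise we use the following consequence of the theorem of Blanksby and Montgomery [2]. For an absolute $c_0>0$, every nonzero algebraic integer of degree $d$ that is not a root of unity has a conjugate of modulus at least $1+c_0/d^3$.

For $w\in S_m$, let
$$P_w(x,y)=T_w(x,y)\prod_{j=2}^m\left(1-y^{j(j-1)}\right)^m.$$
By Lemma 1 this is an integer polynomial of size $O(m^4)$. It is nonzero because $P_w(x,0)=x^{\mathbb K(w)}$. We call $(P_w(x,y))_{w\in S_m}$ and $(P_w(y,x))_{w\in S_m}$ the two *$m$-lists*.

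**LEMMA 6.** *Let $H$ be a large integer and $m=H^{32}$. Let $x,y$ have size at most $H$, with $xy(x-y)(1-xy)\ne0$ and $x$ not a root of unity. Then one of the $m$-lists has at least $m^{m/4}$ entries that are nonzero at $(x,y)$.*

PROOF. Take the place given by Fact 5(c), and choose $\tilde y\in\{y,1/y\}$ with $|\tilde y|\le1$. Note that $\tilde y\ne x$. If $|\tilde y|\le|x|$, then $y$ is not a root of unity. Fact 5(b) and Lemma 4, with $H^4$ in place of $H$, give $\nu_m(x,y)=\nu_m(x,\tilde y)\ge m^{m/4}$. If $|\tilde y|>|x|$, they give $\nu_m(y,x)=\nu_m(\tilde y,x)\ge m^{m/4}$. □

We now pass to arbitrary real parameters.

**THEOREM 7.** *There is an absolute constant $C$ with the following property. For every large integer $M$ and all distinct $a,b\in(0,1)$, some $m\in[M,M^C]$ satisfies $\max\{\nu_m(a,b),\nu_m(b,a)\}\ge m^{m/4}$.*

PROOF. We try three values of $m$, each between $M$ and $M^{O(1)}$, with absolute implied constants.

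First try $m=M$. If it fails, then some $P_w$ vanishes at $(a,b)$, since $M!>M^{M/4}$. So does an irreducible factor $f\in\mathbb Z[x,y]$ of $P_w$, and $f$ has size $M^{O(1)}$. Exchanging $x$ with $y$ and $a$ with $b$ if necessary, assume that $f$ has positive degree in $y$.

Since $f(a,b)=0$, the polynomial $f$ is none of $\pm y$, $\pm(x-y)$, and $\pm(1-xy)$. Hence $f(x,0)$, $f(x,x)$, and $f(x,1/x)$ are not identically zero. Choose an integer $x_0\in[2,M^{O(1)}]$ at which these three functions and the leading coefficient of $f$ in $y$ are all nonzero. Let $y_0$ be a root of $f(x_0,y)$. Lemma 6 applies to $(x_0,y_0)$ with some $H\in[M,M^{O(1)}]$. For $m=H^{32}$, one $m$-list therefore has at least $m^{m/4}$ entries that are not divisible by $f$.

Try this $m$ next. If it fails, one of those entries, say $P$, vanishes at $(a,b)$. The resultant of $f$ and $P$ with respect to $y$ is nonzero, has size $M^{O(1)}$, and vanishes at $a$. The same holds at $b$ for their resultant with respect to $x$, or for $f$ itself if $f$ does not involve $x$. So $a$ and $b$ are algebraic of size $M^{O(1)}$. Lemma 6 now applies to $(a,b)$ itself and supplies a third value of $m$, which succeeds. □

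### 4.2 Centers with no rare pattern

In this subsection and in Lemma 11, $D$ is a large integer and $X$ is a set of $N$ items, with $D^{60}\le N\le D^{61}$. Let $U$ be a nonempty finite multiset of words on $X$. A word *occurs* if some member of $U$ contains it. Throughout this subsection we assume:

$$\text{every word $w$ that occurs is contained in at least a $D^{-|w|}$ fraction of $U$.}\tag{4}$$

Put $t=3D$. Since $t!>D^t$, every set of $t$ items has an ordering that does not occur.

A word $G$ of length $s$ cuts any word containing it into $s+1$ *slots*, numbered $0,\dots,s$. For disjoint words $G$ and $G'$, let $U(G,G')$ consist of the members of $U$ that contain both. A *candidate* for a slot of $G$ or $G'$ is an item outside $G\cup G'$ that lies in that slot in some member of $U(G,G')$.

Our aim is to construct two disjoint words that act as rulers and report the same approximate location for most items. We first make each ruler fine.

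**LEMMA 8.** *There are disjoint words $G,G'$, each shorter than $s_0=2D^{18}$, such that $U(G,G')\neq\emptyset$ and every slot of $G$ or $G'$ has at most $N/D^{15}$ candidates.*

PROOF. Let $\lambda=N/D^{16}$, and fix an occurring word $F$ shorter than $s_0$. Among the words $G$ disjoint from $F$ with $U(F,G)\ne\emptyset$, choose one that minimizes
$$\Psi(G)=\frac1{|U|}\sum_{\sigma\in U(F,G)}\ \prod_{j=0}^{|G|}\frac{\lambda}{\ell_j(\sigma)+1},$$
where $\ell_j(\sigma)$ is the number of items in slot $j$ of $G$. Let $s=|G|$.

We have $\sum_j(\ell_j+1)=N+1$. Applying (4) to an occurring word on $F\cup G$ that contains $F$ and $G$, and using the AM–GM inequality, we get
$$1\ge\Psi(\emptyset)\ge\Psi(G)\ge D^{-s-s_0}\left(\frac{\lambda(s+1)}{N+1}\right)^{s+1}.$$
If $s\ge s_0$, the right side is at least $D^{-2s}D^{2s+2}>1$. So $s<s_0$.

Now fix a slot of $G$. Inserting any of its candidates there gives a word whose $\Psi$-value is at least $\Psi(G)$. Sum these values over the candidates. The contribution of a member with $\ell$ items in the slot is multiplied by at most
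$$\sum_{i=1}^{\ell}\frac{\lambda(\ell+1)}{i(\ell+1-i)}=2\lambda\sum_{i=1}^\ell\frac1i\le2\lambda(1+\ln N)\le\lambda D.$$
Hence the slot has at most $\lambda D=N/D^{15}$ candidates.

Apply this argument with $F$ empty to obtain $G$, and then with $F=G$ to obtain $G'$. The second step can only shrink the candidate sets of $G$. □

Next we align the rulers. Let $L$ and $R$ be disjoint words containing $G$ and $G'$ respectively, with $U(L,R)\ne\emptyset$. Call an item *free* if it is outside $L\cup R$. Call a slot of $G$ *open* if it holds a free item in some member of $U(L,R)$. For $y\in G'$, let $j^-(y)$ and $j^+(y)$ be the first and last slots of $G$ that $y$ occupies in members of $U(L,R)$.

**LEMMA 9.** *We can choose $L$ and $R$ with $|L|+|R|\le D^{38}$ so that, for every $y\in G'$, no open slot lies strictly between $j^-(y)$ and $j^+(y)$.*

PROOF. The *features* of $(L,R)$ are its open slots, together with the pairs $(y,j)$ such that $y\in G'$ lies in slot $j$ of $G$ in some member of $U(L,R)$. An *extension* inserts a total of at most $t$ free items into $L$ and $R$, keeping the words disjoint and $U(L,R)$ nonempty. An extension never creates a feature.

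Start from $(G,G')$ and apply extensions that destroy a feature for as long as possible. There are at most $s_0^2+s_0$ steps, so the final words have total length at most $2s_0+t(s_0^2+s_0)\le D^{38}$. At this point every feature survives every extension.

Suppose that slot $j$ is open and $j^-(y)<j<j^+(y)$. Take a member of $U(L,R)$ with the largest number of free items in slot $j$. This number is at least $t$, since otherwise inserting those items into $L$, as they appear in that member, would close the slot. Choose $t$ of them, and name them so that the word $z_1\cdots z_t$ does not occur.

We prove the following statement for $i=t,t-1,\dots,0$:

> In some member of $U(L,R)$, the items $z_1,\dots,z_i$ lie in slot $j$ and precede $z_{i+1},\dots,z_t$, which appear in this order.

It holds for $i=t$. Suppose that $\sigma$ witnesses it for some $i\ge1$. Insert all $t$ items into $L$ as they appear in $\sigma$. The feature $(y,j^-(y))$ survives. So there is a member $\sigma'$ of $U(L,R)$ that has $z_1,\dots,z_i$ in slot $j$ and contains $yz_iz_{i+1}\cdots z_t$.

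Start again from $(L,R)$. Insert $z_1,\dots,z_{i-1}$ into $L$ and $z_i,\dots,z_t$ into $R$, as they appear in $\sigma'$. The feature $(y,j^+(y))$ survives. So some member has $z_1,\dots,z_{i-1}$ in slot $j$, has $y$ in a later slot, and contains $yz_i\cdots z_t$. This proves the statement for $i-1$.

For $i=0$ the statement says that $z_1\cdots z_t$ occurs, a contradiction. □

Fix such $L$ and $R$. We now select the items that our test will use. Let $g=\lfloor N/(8D^{14})\rfloor$.

**LEMMA 10.** *Let $1\le m\le D$ and $\sigma_0\in U(L,R)$. There is a word contained in $G'$, whose slots we call cells, and there are cells $c_1<\dots<c_{2m}$ and disjoint sets $Z_1,\dots,Z_{2m},Y_1,\dots,Y_m$ of $g$ free items each, with the following properties. Write $Z=\bigcup_i Z_i$ and $Y=\bigcup_j Y_j$.*

*(i) There is a function $\kappa$ such that, in every member of $U(L,R)$, an item of $Z$ in slot $j$ of $G$ lies in cell $\kappa(j)$.*

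*(ii) In $\sigma_0$, each $Z_i$ lies in $c_i$, and each $Y_j$ lies strictly between $c_{2j-1}$ and $c_{2j}$.*

*(iii) In every member of $U(L,R)$, no item of $Y$ lies in any $c_i$, and no item of $Y\setminus Y_j$ lies between $c_{2j-1}$ and $c_{2j}$.*

PROOF. Let $Q=N/D^{14}$. Scan $\sigma_0$, and declare an item of $G'$ a *cut* if at least $Q$ free items have passed since the previous cut or the start. The cuts form the required word. There are at most $D^{14}$ of them, and by Lemma 8 every cell holds at most $2Q$ free items of $\sigma_0$.

Discard three kinds of items:

- the at most $D^{38}$ items that are not free;
- the at most $2N/D$ candidates for the slots $j^\pm(y)$, where $y$ ranges over the cuts;
- the items that are candidates for more than $D^4$ slots of $G$, of which there are at most $s_0N/D^{19}=2N/D$.

At least $N/2$ items remain, and we call them *good*.

In any member of $U(L,R)$, a good item lies in an open slot $j$. By Lemma 9, $j\notin[j^-(y),j^+(y)]$ for every cut $y$. The item's cell is therefore $\kappa(j)=|\{\text{cuts }y:j^+(y)<j\}|$. This gives (i) for all good items, and shows that each has at most $D^4$ possible cells.

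Call a cell *rich* if it holds at least $Q/4$ good items of $\sigma_0$. The other cells together hold at most $(D^{14}+1)Q/4\le N/3$ good items. So there are at least $(N/6)/(2Q)=D^{14}/12$ rich cells. Going from left to right, form $D^7$ *stations*, each consisting of $2D^6+1$ successive rich cells. The *span* of a station is the interval of cells from its first to its last. The spans are disjoint.

Choose $m$ stations uniformly at random. In each, choose uniformly one of its first $D^6$ rich cells and one of its last $D^6$. The chosen cells are $c_1<\dots<c_{2m}$.

Consider a good item that $\sigma_0$ places in the central rich cell of a chosen station. Call it *spoiled* if one of its possible cells is some $c_i$ or lies in the span of another chosen station. Given that its station is chosen, each possible cell spoils it with probability at most $\max\{D^{-6},m/D^7\}=D^{-6}$. So it is spoiled with probability at most $D^{-2}$.

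The sum of the spoiled fractions over the chosen stations thus has expectation at most $m/D^2<1/2$. Fix an outcome in which every such fraction is below $1/2$. Let $Y_j$ consist of $g$ unspoiled good items from the central cell of the $j$th chosen station. Let $Z_i$ consist of $g$ good items that $\sigma_0$ places in $c_i$. Both choices are possible since $g\le Q/8$, and (ii) and (iii) follow. □

### 4.3 Many centers

The next lemma combines the two preceding subsections into one test.

**LEMMA 11.** *Let $a,b\in(0,1)$ and $1\le m\le D$ satisfy $\nu_m(a,b)\ge m^{m/4}$. Let $U,V$ be nonempty finite multisets of words on $X$. There is a real test $\varphi$ on a nonempty set $B\subseteq X$ such that $\varphi[\sigma,a]\ge0$ for all $\sigma\in U$, and the multisets*
$$U'=\{\sigma\in U:\varphi[\sigma,a]>0\},\qquad V'=\{\sigma\in V:\varphi[\sigma,b]\ne0\}$$
*satisfy $U'\ne\emptyset$ and $|U'||V'|\le m^{-|B|/16}|U||V|$.*

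PROOF. If (4) fails for a word $w$, take $\varphi=\varphi_w^a$. Otherwise apply Lemmas 8–10, and let $B=L\cup R\cup Z\cup Y$. Then $|B|\le D^{38}+3mg\le4mg$.

*A test on $Y$.* Partition $Y$ into sets $B_1,\dots,B_g$, each containing one item of every $Y_j$. Identify each $B_i$ with $[m]$ through the index $j$. There are at least $m^{mg/4}$ tuples $(w_1,\dots,w_g)$ in which $w_i$ is a word on $B_i$ and $T_{w_i}(a,b)\ne0$. A member of $V$ contains all the words of at most one tuple. Choose a tuple for which this happens for at most an $m^{-mg/4}$ fraction of $V$, and let
$$\chi=\pm\,\varphi^b_{w_1}\cdots\varphi^b_{w_g},$$
with the sign of $\prod_iT_{w_i}(a,b)$. By (1), $\chi[\sigma,a]>0$ whenever $Y_1,\dots,Y_m$ appear in this order in $\sigma$.

The test $\varphi$ will be a linear combination of products with middle factor $\chi$. By (1) and Lemma 1, this alone ensures that
$$|V'|\le m^{-mg/4}|V|\le m^{-|B|/16}|V|.$$
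It remains to make $\varphi[\cdot,a]$ nonnegative on $U$ and positive at $\sigma_0$.

*Tests on the two sides.* For $A\subseteq Z$, write $A^c=Z\setminus A$. Use Lemma 1 to define tests $\Lambda_A$ on $L\cup A$ and $\Lambda'_A$ on $R\cup A^c$ by their values:

- $\Lambda_A[\sigma,a]=a^{\mathrm{cr}_\sigma(L,A)}$ if $\sigma$ contains $L$ and, for each $i$, every item of $A\cap Z_i$ lies in a slot $j$ of $G$ with $\kappa(j)=c_i$. Otherwise the value is zero.
- $\Lambda'_A[\sigma,a]=a^{\mathrm{cr}_\sigma(A^c,R)}$ if $\sigma$ contains $R$ and, for each $i$, every item of $A^c\cap Z_i$ lies in cell $c_i$. Otherwise the value is zero.

Call $\sigma\in U$ *aligned* if $\sigma\in U(L,R)$ and each $Z_i$ lies in $c_i$. By Lemma 10(i), the value $(\Lambda_A\chi\Lambda'_A)[\sigma,a]$ is zero, for every $A$, when $\sigma\in U$ is not aligned. For aligned $\sigma$, equation (1) shows that this value is $\chi[\sigma,a]$ times $a$ raised to the power
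$$\mathrm{cr}_\sigma(L,Y\cup Z\cup R)+\mathrm{cr}_\sigma(Y\cup Z,R)+\mathrm{cr}_\sigma(A,Y)+\mathrm{cr}_\sigma(Y,A^c)+\mathrm{cr}_\sigma(A,A^c).$$
The first two terms do not depend on $A$.

By Lemma 10(iii), all items of $Z_i$ are preceded by the same number $h_i=h_i(\sigma)$ of items of $Y$. With $\alpha_i=|A\cap Z_i|$, we have
$$\mathrm{cr}_\sigma(A,Y)+\mathrm{cr}_\sigma(Y,A^c)=\sum_{i=1}^{2m}\bigl(2\alpha_ih_i-gh_i+mg(g-\alpha_i)\bigr).$$
Fix $\alpha\in\{0,\dots,g\}^{2m}$. The sum of $a^{\mathrm{cr}_\sigma(A,A^c)}$ over the sets $A$ with these intersection sizes is the same positive number for all aligned $\sigma$. Indeed, the orders of two aligned members on $Z$ differ only by relabeling inside each $Z_i$.

Summing $\Lambda_A\chi\Lambda'_A$ over those $A$ and rescaling, we obtain a test $\Theta_\alpha$ whose value at each aligned $\sigma$ is
$$\Theta_\alpha[\sigma,a]=p(\sigma)\,\chi[\sigma,a]\prod_{i=1}^{2m}\xi_i^{\alpha_i},\qquad\xi_i=a^{2h_i}.$$
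Here $p(\sigma)>0$ does not depend on $\alpha$.

*Forcing the order of $Y$.* Linear combinations of the $\Theta_\alpha$ realize every polynomial of degree at most $g$ in each $\xi_i$. Let $\varphi$ be the combination for which, at aligned $\sigma$,
$$\varphi[\sigma,a]=p(\sigma)\,\chi[\sigma,a]\prod_{j=1}^m\prod_{r=0}^{g-1}\left(a^{2r}\xi_{2j-1}-\xi_{2j}\right).$$
By Lemma 10(iii), the difference $h_{2j}-h_{2j-1}$ counts the items of $Y_j$ between $c_{2j-1}$ and $c_{2j}$. If any of these counts is less than $g$, the double product vanishes. If all equal $g$, the double product is positive. In that case $Y_1,\dots,Y_m$ appear in this order, so $\chi[\sigma,a]>0$ as well. By Lemma 10(ii), $\sigma_0$ is aligned and falls in the second case. □

We can now prove the main result.

**THEOREM 12.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all distinct $\beta,\beta'\in(0,\infty)$. If a $\beta$-mixture with $k$ centers and a $\beta'$-mixture with $k'$ centers have the same distribution on $S_n$, then $\max\{k,k'\}>n^{cn}$.*

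PROOF. Put $a=e^{-\beta}$, $b=e^{-\beta'}$, and $D=\lfloor(n/2)^{1/60}\rfloor$. For large $n$, every $N\in[n/2,n]$ lies in $[D^{60},D^{61}]$. Apply Theorem 7 with $M=\lfloor D^{1/C}\rfloor$. After exchanging the two mixtures if necessary, we obtain an $m$ with
$$n^{1/(61C)}\le m\le D\qquad\text{and}\qquad\nu_m(a,b)\ge m^{m/4}.$$

We maintain a set $X$ of items, a nonempty set $U$ of centers of the first mixture, a set $V$ of centers of the second, and an identity
$$\sum_{\sigma\in U}u_\sigma\,a^{\mathbb K(\pi,\sigma|_X)}=\sum_{\sigma\in V}v_\sigma\,b^{\mathbb K(\pi,\sigma|_X)}\qquad\text{for all words $\pi$ on $X$},\tag{5}$$
where the $u_\sigma$ are positive and the $v_\sigma$ are real. Initially $X=[n]$, $|U|=k$, and $|V|=k'$. The left side of (5) is positive, so $V$ is never empty.

While $|X|\ge n/2$, apply Lemma 11 to the multisets of restrictions of $U$ and $V$ to $X$, obtaining a test $\varphi$ on a set $B$. For each word $\pi$ on $X\setminus B$, apply the test $\varphi\pi$ to (5). By (1), this yields an identity of the form (5) on $X\setminus B$, supported on $U'$ and $V'$. Its coefficients on the left are
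$$u_\sigma\,\varphi[\sigma,a]\,a^{\mathrm{cr}_\sigma(B,X\setminus B)}>0\qquad(\sigma\in U'),$$
so the invariant is preserved.

The process stops after more than $n/2$ items have been removed. At that point
$$1\le|U||V|\le m^{-n/32}\,kk'.$$
Hence $\max\{k,k'\}\ge m^{n/64}>n^{cn}$ for $c=1/(4000C)$. □

**COROLLARY 13.** *Let $n\ge n_0$. Among mixtures with a common parameter and at most $n^{cn}$ centers, the distribution determines the parameter, the centers, and the weights. Thus $k^*(n)=2^{\Theta(n\log n)}$.*

*Moreover, for each $\eta\in(0,1)$, a number of samples depending only on $n$ and $\eta$ suffices to recover, with probability at least $1-\eta$, the centers of any such mixture whose weights are at least $\eta$ and whose unknown parameter lies in $[\eta,1/\eta]$.*

PROOF. Theorem 12 shows that the parameter is determined. Lemma 1 then determines the centers and weights. The bound $k^*(n)\le n!$ is [5, Lemma 3].

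For the last claim, the admissible mixtures with a given set of centers form a compact set of distributions. These finitely many compact sets are pairwise disjoint, so they are at positive distance from one another. With enough samples, the set nearest to the empirical distribution is the correct one with probability at least $1-\eta$. □

## 5. CONCLUSIONS

The non-learnability example of [5] for an unknown common parameter is optimal up to the constant in the exponent: for large $n$, every such example needs $2^{\Omega(n\log n)}$ centers. The bound depends on the parameter being shared within each mixture, since two parameter values already allow examples of size $2^{O(n)}$.

We have not determined the constant in the exponent. In particular, we do not know whether the bound $n!/2^{O(n)}$, which Theorem 3 gives for a fixed gap, holds uniformly over all pairs of parameters. Our learnability result is also qualitative, and it would be useful to have explicit sample bounds in this range of $k$.
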